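# A finite bang-bang principle and a verification theorem for a class of parabolic boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider terminal $L^2$-tracking for the one-dimensional heat equation with box-constrained Neumann or Robin control. Suppose that an admissible control attains the target from some nonnegative, nonzero initial state. Then optimality of a bang-bang control with any finite number of switching points, starting at the upper bound, is equivalent to the switching equations and one terminal inequality. If the attaining control also approaches a control bound at the final time with Hölder exponent above $3/4$, then either the target is reachable or the optimal control switches finitely often. For Schittkowski's benchmark with Robin coefficient 1, the number of switching points is finite and odd below the minimal time of reachability. It takes every odd value and tends to infinity as that time is approached. At final time 1.58, the least Robin coefficient for which this target is reachable lies in $(1,3]$.

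**AMS Subject Classification.** 49K20, 49J30, 49N10, 93B03

**Keywords.** heat equation, boundary control, switching points, finite bang-bang principle, restricted reachability

## 1 Introduction

We study the problem

$$\min\ \frac12\int_0^1\big(y(x,T)-y_d(x)\big)^2dx \tag{1.1}$$

subject to

$$y_t=y_{xx}\ \text{ in }(0,1)\times(0,T),\quad y_x(0,t)=0,\quad y_x(1,t)+\alpha y(1,t)=\beta u(t),\quad y(x,0)=0, \tag{1.2}$$

and to $|u|\le1$ a.e. Here $T>0$, $\alpha\ge0$, $\beta>0$ and $y_d\in L^2(0,1)$. We call $y_d$ *reachable* if the optimal value is zero.

If $y_d$ is not reachable, the optimal control is unique and bang-bang, and its switching points can accumulate only at $T$ [9, Section 3.2.4]. Their number is finite for the supremum-norm objective [3]. For (1.1), it is finite if the adjoint state is continuous and nonzero at $(1,T)$, cf. [11], but this is a condition on the unknown solution. Tröltzsch [10] constructed targets with finitely many prescribed switching points. Christof [1] constructed one with infinitely many, so finiteness needs an assumption on $y_d$.

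The closest earlier work is that of Dhamo and Tröltzsch [2]. Under sign and monotonicity assumptions, their main theorem [2, Theorem 3.1] yields a control with one switching point that is a root of its adjoint state. To infer optimality, all other roots must be excluded by separate estimates. They did this in two instances for Schittkowski's target [7],

$$y_d(x)=\tfrac12(1-x^2). \tag{1.3}$$

Their treatment of two switching points is partly numerical. They asked which classes of targets have finitely many switching points. They also left open whether (1.3) is reachable for $T=1.58$ and $\alpha=\beta>1$, and expected this for all such $\alpha$.

In Section 3 we prove a necessary and sufficient criterion for any number of switching points, in which no further roots need to be excluded. It applies to targets satisfying a sign assumption (A1). Under a terminal assumption (A2), we also prove that every unreachable target of this class has an optimal control with finitely many switching points. Both assumptions concern only the data, and (1.3) with $\beta=1$ satisfies them for all $T$ and $\alpha$.

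Section 4 proves that, for $T=1.58$, (1.3) is reachable if $\alpha=\beta\ge3$ and by Dirichlet controls, but not if $\alpha=\beta$ is slightly above 1. Section 5 treats $\alpha=\beta=1$ for all final times. We make no claim on finiteness when (A1) or (A2) fails.

## 2 Known facts on the control problem

Let $e_n$, $n\ge1$, be the normalized eigenfunctions associated with (1.2). Their eigenvalues $\lambda_n=\mu_n^2$ satisfy $(n-1)\pi\le\mu_n<(n-\frac12)\pi$. The numbers $\kappa_n=e_n(1)^2$ are positive and tend to 2. Put

$$g(x,s)=\sum_n e_n(1)e_n(x)e^{-\lambda_ns},\qquad K(s)=g(1,s)=\sum_n\kappa_ne^{-\lambda_ns}.$$

For bounded $s>0$, $(-1)^iK^{(i)}(s)$ lies between two positive multiples of $s^{-1/2-i}$. The letters $c,C$ denote positive constants.

The terminal state is $Su=\beta\int_0^Tg(\cdot,\sigma)u(T-\sigma)\,d\sigma$. We write $S_0y_0$ for the terminal state with initial value $y_0$ and control zero. The adjoint state $p$ of $u$ has the trace $p(1,T-s)=q(s)$, where

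$$q(s)=\int_0^1g(x,s)(Su-y_d)(x)\,dx,\qquad s>0 .$$

An admissible $u$ is optimal if and only if $u(t)p(1,t)\le0$ a.e. [2, Theorem 2.2]. Moreover, $q\equiv0$ if and only if $Su=y_d$.

We use two classical rules [6, Part V, Problems 75–78], in which roots are counted with multiplicity.

- A nonzero sum $\sum_jP_j(\lambda)e^{-z_j\lambda}$ with polynomials $P_j$ has fewer than $\sum_j(1+\deg P_j)$ real roots.
- (Laguerre's rule.) Inside its interval of convergence, a nonzero Dirichlet series has at most as many roots as its coefficients have sign changes.

## 3 Verification of controls with any number of switching points

### 3.1 The main theorem

The idea is to compare a candidate $u$ with a reference control $\hat u$ that produces $y_d$ from a warmer initial state. Then $u-\hat u$ has at most one sign change more than $u$. This leaves room for only one unwanted root of $p(1,\cdot)$, which can be detected at $t=T$.

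**(A1)** $y_d=S\hat u+S_0\hat y_0$, where $\hat u\in L^\infty(0,T)$, $0\le\hat y_0\in L^2(0,1)$ and $\hat y_0\ne0$. For some $t_0\in[0,T)$, we have $\hat u\ge1$ on $(0,t_0)$ and $|\hat u|\le1$ on $(t_0,T)$.

**(A2)** $|\hat u(t)-b|\le C(T-t)^\gamma$ for some $b\in\{-1,1\}$ and $\gamma\in(\frac34,1]$.

For $t_0=0$, (A1) simply requires $\hat u$ to be admissible. For (1.3), the solution $\frac12(1-x^2)+T-t$ of the heat equation gives

$$\hat u(t)=\big(\alpha(T-t)-1\big)/\beta,\qquad \hat y_0=y_d+T .$$

Thus (A1) holds if $\beta\ge1$, and (A2) holds if $\beta=1$.

For $k\ge0$ and $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=T$, let $u_\tau=(-1)^j$ on $(\tau_j,\tau_{j+1})$.

**Theorem 3.1.** *Assume (A1).*

(i) *Let $k\ge0$ and $t_0<\tau_1<\dots<\tau_k<T$. The control $u_\tau$ is optimal if and only if its state and adjoint state satisfy*

$$p(1,\tau_j)=0\quad(j=1,\dots,k),\qquad(-1)^k\big(y(1,T)-y_d(1)\big)\le0. \tag{3.1}$$

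*In that case $y_d$ is not reachable and $u_\tau$ is the only optimal control. The $\tau_j$ are simple roots of $p(1,\cdot)$, and there are no others in $[0,T)$.*

(ii) *Every optimal bang-bang control with finitely many switching points is of the form in (i).*

(iii) *If also (A2) holds, then exactly one of the following is true: $y_d$ is reachable, or (3.1) has a solution $(k,\tau)$ as in (i). That solution is unique.*

### 3.2 Counting the roots of the adjoint state

Put $w(\sigma)=(u-\hat u)(T-\sigma)$. By (A1),

$$q(s)=\beta\int_0^TK(s+\sigma)w(\sigma)\,d\sigma-\int_0^1g(x,s+T)\hat y_0(x)\,dx. \tag{3.2}$$

Hence $q$ is bounded and holomorphic for $\operatorname{Re}s>0$. It is continuous on $[0,\infty)$, with $q(0)=y(1,T)-y_d(1)$.

We test (3.2) with functions having prescribed roots, as in the theory of Chebyshev systems. A *functional on a list of nodes* in $[0,\infty)$ is a linear combination $\Lambda$ of the evaluations $f\mapsto f^{(i)}(z)$, where $z$ is a node and $i$ is less than its multiplicity. Letting $\Lambda$ act on the variable $s$, define

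$$P(\lambda)=\Lambda e^{-\lambda s},\qquad\Phi(x,\sigma)=\Lambda g(x,s+\sigma),\qquad\varphi(\sigma)=\Phi(1,\sigma)=\sum_n\kappa_nP(\lambda_n)e^{-\lambda_n\sigma}.$$

**Lemma 3.2.** *Let $T\ge\sigma_1>\dots>\sigma_N>0$, and let $N+1$ nodes be given, counted with multiplicity. There is a functional on these nodes with the following properties.*

(a) *The roots of $\varphi$ in $(0,\infty)$ are exactly the $\sigma_j$. They are simple, and $\varphi>0$ for large $\sigma$.*

(b) *If the largest node is simple, its coefficient is positive. If $0$ is a double node and the others are simple, their coefficients alternate strictly in sign.*

(c) *$\Phi(\cdot,T)>0$ a.e.*

*Proof.* The $N$ equations $\varphi(\sigma_j)=0$ have a solution $\Lambda\ne0$. The function $P$ has at most $N$ real roots. By Laguerre's rule, the sequence $P(\lambda_n)$ has at least $N$ sign changes. So $P$ has exactly $N$ roots, all simple and larger than $\lambda_1$, and $\varphi$ has exactly $N$ roots. Choosing the sign so that $P(\lambda_1)>0$ gives (a).

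The coefficient of a simple largest node is nonzero, since otherwise $P$ would have fewer roots. It is positive because $P>0$ near $-\infty$. In the second case of (b), $P''$ has $N-1$ exponential terms and at least $N-2$ roots, so Laguerre's rule gives the alternation.

For (c) we use the Sturm-type nodal domain argument, cf. [5]. Suppose that $\Phi(x_0,T')<0$ for some $T'>T$. By (a), there are $N+2$ points at which $\Phi$ has alternating signs: $N+1$ points on $\{1\}\times(0,T')$, in increasing order, followed by $(x_0,T')$.

Replace the derivatives in $\Lambda$ by difference quotients and smooth the resulting $N+1$ point masses. This yields $h\in C_c^\infty(0,\infty)$ with at most $N$ sign changes such that

$$\Phi_h(x,\sigma)=\int_{z>-\sigma}g(x,z+\sigma)h(z)\,dz$$

has the same signs at the $N+2$ points. The function $\Phi_h$ is a smooth solution of the heat equation. It vanishes for large negative $\sigma$, and its boundary datum at $x=1$ is $h(-\sigma)$.

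Consider a component of $\{\Phi_h>0\}$ in $\{\sigma\le T'\}$. At a point where $\psi=e^{-\sigma}\Phi_h$ is maximal on this component, $\psi_{xx}=\psi_\sigma+\psi>0$. This forces $x=1$ and $\psi_x>0$, hence $h(-\sigma)>0$. The same argument applies to $-\Phi_h$.

Each of the $N+2$ points is therefore joined, within its sign set, to a point of $\{1\}\times(-\infty,0)$ where the boundary datum has that sign. Consecutive arcs are disjoint, so by the Jordan curve theorem their endpoints occur in reverse order. Then $h$ has $N+1$ sign changes, a contradiction.

Thus $\Phi(\cdot,T)\ge0$. This function is analytic and nonzero, which proves (c). ∎

By (3.2),

$$\Lambda q=\beta\int_0^Tw\varphi\,d\sigma-\int_0^1\Phi(x,T)\hat y_0(x)\,dx. \tag{3.3}$$

Here $0$ may be a simple node, or a double node if $\int_0^T|w|\sigma^{-3/2}d\sigma<\infty$. Accordingly, we count a root of $q$ at $0$ twice if this integral is finite and $q'(0)=0$, and once otherwise. Positive roots are counted with multiplicity.

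**Lemma 3.3.** *Let $T=\sigma_0\ge\sigma_1>\dots>\sigma_N>\sigma_{N+1}=0$, and let $(-1)^jw\le0$ on $(\sigma_{j+1},\sigma_j)$ for $0\le j\le N$. Then $q$ has at most $N$ roots in $[0,\infty)$. If it has $N$ roots, then $q(s)<0$ for large $s$.*

*Proof.* The functionals of Lemma 3.2 satisfy $w\varphi\le0$, so $\Lambda q<0$ by (3.3). Hence the $N+1$ nodes cannot all be roots. If there are $N$ roots, take them as nodes together with a larger point $s$, and use Lemma 3.2(b). ∎

*Proof of Theorem 3.1(i) and (ii).* Put $s_0=T-t_0$.

(i) Necessity of (3.1) follows from the optimality condition and the continuity of $q$. Conversely, assume (3.1) and put $s_j=T-\tau_j$ for $1\le j\le k$. Lemma 3.3 applies with the $k+1$ points $s_0,\dots,s_k$, so $q$ has $k$ or $k+1$ roots.

If it has $k$ roots, then $(-1)^kq(0)<0$, and so $q<0$ for large $s$. If it has $k+1$ roots, then $q<0$ for large $s$ by the lemma. Were all these roots positive, we would get $(-1)^kq(0)>0$, contrary to (3.1). So the extra root is $0$.

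In both cases $s_1,\dots,s_k$ are simple and are the only positive roots, and $u_\tau=-\operatorname{sign}p(1,\cdot)$. Thus $u_\tau$ is optimal. Since $q\not\equiv0$, the target is not reachable, and uniqueness follows.

(ii) Let $T-s_1<\dots<T-s_k$ be the switching points in $(t_0,T)$. Note that $w\le0$ on $(s_0,T)$ for every admissible control.

Suppose that $u=-1$ just after $t_0$. Lemma 3.3 with the points $s_1,\dots,s_k$ shows that $q$ has no further roots and is negative just below $s_0$. This contradicts optimality.

So $u=1$ just after $t_0$, and the lemma applies with $s_0,\dots,s_k$. A root in $[s_0,\infty)$ would be the $(k+1)$st. It would be simple and would make $q$ positive for large $s$, which is impossible. Hence $u=1$ on $(0,t_0)$ as well. ∎

### 3.3 Finiteness of the number of switching points

Part (iii) requires a version of Lemma 3.3 for infinitely many roots. For this we need a compactness property of exponential sums, which is proved in the Appendix. Let $X$ be the Hilbert space with norm

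$$\|Q\|_X^2=\int_0^\infty\big(Q'(\lambda)^2(1+\lambda)^{-3/2}+Q(\lambda)^2(1+\lambda)^{-7/2}\big)\,d\lambda .$$

**Lemma 3.4.** *There is $\delta>0$ with the following property. Let $Z$ be a set of positive numbers with sum at most $\delta$, and let $\mathcal E=\operatorname{span}\{1,\lambda,e^{-z\lambda}:z\in Z\}$.*

(a) *For $Q\in\mathcal E$, $i\ge0$ and $\lambda\ge0$, we have $|Q^{(i)}(\lambda)|\le C_i(1+\lambda)^{5/4}\|Q\|_X$.*

(b) *Let $Q_N\in\mathcal E$ be bounded in $X$. If $Q_N(\lambda_n)\to0$ for every $n$ and $\sum_n\kappa_nQ_N(\lambda_n)Q_N'''(\lambda_n)\to0$, then $\|Q_N\|_X\to0$.*

*Proof of Theorem 3.1(iii).* Suppose that $y_d$ is not reachable and that the optimal control $u$ switches infinitely often. By (i) and (ii), it suffices to derive a contradiction.

Let $s_1>s_2>\dots\to0$ be the sign changes of $q$ in $(0,s_0)$. Define $(\sigma_1,\sigma_2,\dots)$ as $(s_0,s_1,\dots)$ if $q\le0$ on $(s_1,s_0)$, and as $(s_1,s_2,\dots)$ otherwise. Then $w\le0$ on $(\sigma_1,T)$, and

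$$(-1)^jw\le0,\qquad(-1)^jq\ge0\qquad\text{on }(\sigma_{j+1},\sigma_j),\quad j\ge1. \tag{3.4}$$

Also $q(\sigma_j)=0$ for $j\ge2$. Hence $q(0)=0$, and the Blaschke condition in the right half-plane gives $\sum\sigma_j<\infty$.

*Step 1. We show that $q'(0)=0$ and*

$$\int_0^T|w(\sigma)|\,\sigma^{-7/4}d\sigma<\infty. \tag{3.5}$$

This step does not use the sign conditions in (A1), so by symmetry we may take $b=-1$. Put $v(\sigma)=u(T-\sigma)+1\in\{0,2\}$ and write

$$q(s)=\beta\int_0^TK(s+\sigma)v(\sigma)\,d\sigma-f(s).$$

By (A2) and the bounds on $K'$ and $K''$, we have $f\in C^1[0,T]$ and $|f'(s)-f'(0)|\le Cs^{\gamma-1/2}$.

At every critical point $s^*>0$ of $q$,

$$\beta\int_0^TK'(s^*+\sigma)v(\sigma)\,d\sigma=f'(s^*).$$

Such points accumulate at $0$. Monotone convergence gives $\beta\int_0^TK'v\,d\sigma=f'(0)$, so $q\in C^1[0,T]$ and $q'(0)=0$.

Subtract these two identities. The difference $K'(s^*+\sigma)-K'(\sigma)$ is positive, and it is at least $c\sigma^{-3/2}$ for $\sigma\le2s^*$. Thus, for small critical points,

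$$\int_0^{2s^*}\sigma^{-3/2}v\,d\sigma\le C(s^*)^{\gamma-1/2}. \tag{3.6}$$

For large $j$, each interval $(\sigma_{j+1},\sigma_j)$ on which $v=2$ contains a critical point $s^*$. The interval lies in $(s^*/2,2s^*)$, since otherwise the left side of (3.6) would be at least $c(s^*)^{-1/2}$. For small $s$, apply (3.6) to the rightmost such interval that meets $(0,s)$. We obtain $\int_0^s\sigma^{-3/2}v\,d\sigma\le Cs^{\gamma-1/2}$.

Since $\gamma>3/4$ and $|w|\le v+C\sigma^\gamma$, summation over dyadic intervals gives (3.5).

*Step 2. Choice of the functionals.* Fix $j_0\ge3$ with $\sum_{j\ge j_0}\sigma_j\le\delta$. For $j\ge j_0$ put $z_j=\sigma_j$, and let $Z$ be the set of these points. For $2\le j<j_0$ fix $z_j\in(\sigma_{j+1},\sigma_j)$ with $q(z_j)\ne0$.

For $N\ge j_0$, apply Lemma 3.2 to $\sigma_1,\dots,\sigma_N$ and the nodes $z_2,\dots,z_N,0,0$. The coefficient $a_{N,j}$ of $z_j$ has sign $(-1)^j$. After multiplication by a positive number,

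$$P_N=\sum_{2\le j<j_0}a_{N,j}e^{-z_j\lambda}+Q_N,\qquad Q_N\in\mathcal E,\qquad\sum_{2\le j<j_0}|a_{N,j}|+\|Q_N\|_X=1. \tag{3.7}$$

By Lemma 3.4(a),

$$|\varphi_N(\sigma)|\le C\sum_n n^{5/2}e^{-\lambda_n\sigma}\le C\sigma^{-7/4}\qquad\text{on }(0,T].$$

*Step 3. Passage to the limit.* In view of (3.4), identity (3.3) reads

$$\sum_{2\le j<j_0}|a_{N,j}\,q(z_j)|+\beta\int_{\sigma_{N+1}}^T|w\varphi_N|+\int_0^1\Phi_N(\cdot,T)\hat y_0=\beta\int_0^{\sigma_{N+1}}w\varphi_N .$$

All terms on the left are nonnegative, and the right side tends to zero by (3.5). Hence $a_{N,j}\to0$ for $j<j_0$.

Along a subsequence, $Q_N(\lambda_n)\to c_n$ for every $n$. Then $\varphi_N$ converges locally uniformly to $\varphi=\sum\kappa_nc_ne^{-\lambda_n\sigma}$, and $w\varphi=0$ a.e. By (A2), $w\neq0$ on the late arcs where $u=-b$. Analyticity gives $\varphi\equiv0$, so all $c_n$ vanish.

Finally, $\varphi_N(z_j)=0$ for $j_0\le j\le N$. Therefore

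$$\sum_n\kappa_nP_N(\lambda_n)P_N'''(\lambda_n)=-\sum_{j=2}^Na_{N,j}z_j^3\varphi_N(z_j)=-\sum_{2\le j<j_0}a_{N,j}z_j^3\varphi_N(z_j)\to0 .$$

By Lemma 3.4(a), this limit persists with $Q_N$ in place of $P_N$. Lemma 3.4(b) now yields $\|Q_N\|_X\to0$, which contradicts (3.7). ∎

### 3.4 Enclosing a solution of the switching equations

In practice, the equations in (3.1) are solved approximately. The standard duality gap estimate then certifies an exact solution. This part works for every $k$ and every $y_d\in L^2(0,1)$.

**Proposition 3.5.** *Let $I_j=[a_j,b_j]\subset(0,T)$ be disjoint intervals with $\tau_j\in I_j$, and let $p$ be the adjoint state of $u_\tau$. Put*

$$\eta=\beta\int_{\bigcup I_j}\big(|p(1,t)|+u_\tau(t)p(1,t)\big)dt,\qquad\varepsilon_i(t)=\big(\eta K^{(2i)}(2T-2t)\big)^{1/2}.$$

*Suppose that, for $j=1,\dots,k$,*

$$(-1)^jp(1,a_j)>\varepsilon_0(a_j),\quad(-1)^{j+1}p(1,b_j)>\varepsilon_0(b_j),\quad(-1)^{j+1}p_t(1,\cdot)>\varepsilon_1\ \text{ on }I_j.$$

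*Then the equations in (3.1) have a solution in $I_1\times\dots\times I_k$.*

*Proof.* Let $\bar u$, with adjoint state $\bar p$, be optimal among the admissible controls that equal $u_\tau$ outside $\bigcup I_j$. Its variational inequality gives

$$\|S(\bar u-u_\tau)\|^2=\beta\int_0^T(\bar p-p)(1,t)\,(\bar u-u_\tau)\,dt\le\eta .$$

By the Cauchy–Schwarz inequality, $|\partial_t^i(\bar p-p)(1,t)|\le\varepsilon_i(t)$. So $\bar p(1,\cdot)$ has exactly one root $\bar\tau_j$ in each $I_j$. Its signs show that $\bar u=u_{\bar\tau}$. ∎

The roots in Theorem 3.1(i) are simple. Hence this test succeeds on small intervals around them once $\tau$ is accurate enough.

### 3.5 Application to Schittkowski's example

Let $\alpha=\beta=1$ and let $y_d$ be given by (1.3). Put

$$E(s)=\int_s^\infty K=\sum_n\omega_ne^{-\lambda_ns},\qquad\omega_n=\frac{2}{\lambda_n+2}.$$

Here $\lambda_1\approx0.740174$, $\lambda_2\approx11.73486$ and $\lambda_3\approx41.4388$. Expanding $1$ and $y_d$ in eigenfunctions and setting $x=1$ gives $\sum\omega_n=\sum\omega_n/\lambda_n=1$. With $v(\sigma)=u(T-\sigma)+1$, the same expansions yield

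$$q(s)=\int_0^TK(s+\sigma)v(\sigma)\,d\sigma+E(s+T)-\int_s^\infty E. \tag{3.8}$$

For one switching point $T-a$, the conditions (3.1) become

$$F(a):=\sum_n\omega_ne^{-\lambda_na}\big(2e^{-\lambda_na}-e^{-\lambda_nT}-\lambda_n^{-1}\big)=0,\qquad 2E(a)-E(T)\ge1 .$$

**Example 3.6.** Let $T=1.58$. We have $F(0)=1-E(T)>0$. The first two terms of $F(0.251)$ are below $-3.9\cdot10^{-4}$ and $1.6\cdot10^{-4}$, and all others are negative. Thus $F$ has a root $a\in(0,0.251)$.

All terms in the series for $2E(0.251)-E(T)$ are positive, and the first two sum to more than $1.0009$. Since $E$ decreases, the terminal inequality holds strictly at $a$. So the optimal control has exactly one switching point, and $y_d$ is not reachable. This recovers the structure found in [2, Theorem 3.4] from two short sums.

## 4 Reachability by the moment problem

In this section $\beta=\alpha>0$, and $y_d$ is given by (1.3).

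**Theorem 4.1.** (i) *For $T=1.58$ there is $\alpha^*\in(1,3]$ such that $y_d$ is reachable if and only if $\alpha\ge\alpha^*$. At this time it is also reachable by a Dirichlet control $y(1,t)=u(t)$ with $|u|\le1$.*

(ii) *For $\alpha=1$ there is $T^*\in(1.58,5]$ such that $y_d$ is reachable if and only if $T\ge T^*$.*

*Proof.* An admissible state satisfies $|y|\le1$ by the maximum principle. It is also the state for the coefficient $\alpha'$ and the control

$$\frac{\alpha}{\alpha'}u+\Big(1-\frac\alpha{\alpha'}\Big)y(1,\cdot),$$

and for the Dirichlet control $y(1,\cdot)$. Hence reachability passes to all $\alpha'>\alpha$ and to the Dirichlet problem. By the same formula and weak compactness, it is closed with respect to $\alpha$. It is also closed with respect to $T$, and it passes to larger $T$ by starting with $u=0$.

In view of Example 3.6, it remains to reach $y_d$ for $(\alpha,T)=(3,1.58)$ and $(1,5)$.

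*Construction.* By [2, Section 4.3], the equation $Su=y_d$ means

$$\int_0^Tu(T-s)e^{-\lambda_ns}ds=\lambda_n^{-2}-(\alpha\lambda_n)^{-1}\qquad\text{for all }n.$$

Extend $u$ by $0$ for $t<0$ and by $T-t-1/\alpha$ for $t>T$. Two integrations by parts turn these equations into $\langle u'',e^{\lambda_nt}\rangle=0$.

We cancel the modes $n\ge2$ by delays, as in input shaping [8]. Take decreasing $h_j>0$ with $H=\sum h_j\le T/4$, such that the numbers $r_j=e^{-\lambda_{j+1}h_j}$ have sum below 1. Define the infinite convolution

$$m=\mathop{\ast}_{j\ge1}\frac{\delta_0-r_j\delta_{h_j}}{1-r_j},\qquad\tilde m(\lambda)=\int e^{\lambda t}dm(t),\qquad d=\sum_j\frac{h_jr_j}{1-r_j}.$$

This measure is supported in $[0,H]$ and has mass 1 and first moment $-d$. Its total variation is at most $\prod\frac{1+r_j}{1-r_j}$. The product formula for $\tilde m$ gives

$$\tilde m(\lambda_n)=0\quad(n\ge2),\qquad 0<\tilde m(\lambda_1)\le1,\qquad\tilde m(\lambda_1)\ge1-\lambda_1e^{\lambda_1h_1}d.$$

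By induction on the factors, $M(t)=m([0,t])$ satisfies

$$1-\sum r_j\le M(t)\le\prod(1-r_j)^{-1}\qquad(t\ge0).$$

Let $m_4$ and $M_4$ correspond to the delays $4h_j$, and thus to the ratios $r_j^4$. Put

$$\theta=e^{-\lambda_1(T-H)}\frac{\tilde m_4(\lambda_1)}{\tilde m(\lambda_1)},\qquad A=\frac{\lambda_1^{-1}-\alpha^{-1}+H+d}{1-\theta},\qquad D=A+\alpha^{-1}-H-d=A\theta+\lambda_1^{-1}.$$

With $\ell(t)=(D+t)\mathbf 1_{\{t\ge0\}}$, define

$$u(t)=AM_4(t)-(m*\ell)(t-T+H).$$

This function has the required values outside $[0,T]$. Moreover,

$$\langle u'',e^{\lambda t}\rangle=-\lambda A\tilde m_4(\lambda)+e^{\lambda(T-H)}(D\lambda-1)\tilde m(\lambda)$$

vanishes at every $\lambda_n$.

In both cases below, $A>0$ and $D>H$. Since $M\ge0$ and $\ell$ is nondecreasing, $m*\ell\ge0$. Hence $u\le A/(1-\sum r_j^4)$, and $u\ge0$ before time $T-H$. For $0<s\le H$,

$$\begin{aligned}u(T-s)&=s-\alpha^{-1}+A\big(M_4(T-s)-1\big)+\int_{(H-s,H]}(D+H-s-t)\,dm(t)\\&\ge s-\alpha^{-1}+A\big(M_4(T-s)-1\big)-D\,m^-\big((H-s,H]\big),\end{aligned}\tag{4.1}$$

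where $m^-$ is the negative part of $m$. We use $\sum j^{-2}\ln j=0.93754\ldots$ to evaluate $H$.

*Case $\alpha=3$, $T=1.58$.* Here $1.42<\lambda_1<1.43$ and $\lambda_2>14$. Take $h_1=0.1$ and $h_j=\ln(4j^2)/(\pi j)^2$ for $j\ge2$. Then $r_j\le1/(4j^2)$, and

$$0.38<H<0.381,\quad d<0.0441,\quad\theta<0.197,\quad A<0.992,\quad D<0.95,\quad\sum r_j^4<0.004 .$$

Thus $u\le1$. The mass of $m^-$ is at most $(\sinh\frac\pi2-1)/2<0.651$. So (4.1) gives $u\ge-\frac13-0.004-0.95\cdot0.651>-1$.

*Case $\alpha=1$, $T=5$.* Take $h_j=\ln(9j^2)/(\pi j)^2$. Then $r_j\le1/(9j^2)$, and

$$0.556<H<0.5562,\quad d<0.0374,\quad\theta<0.04,\quad A<0.985,\quad D<1.43 .$$

Again $u\le1$. Since $M_4=1$ on $[T-H,T]$, it remains to check $1.43\,m^-((H-s,H])\le s$.

The total variation of $m$ is at most $\sinh\frac\pi3/\sin\frac\pi3<1.443$, so $m^-$ has mass below $0.222$. This settles $s\ge0.32$.

For smaller $s$, expand $m$ into atoms at $\sum_{j\in I}h_j$, with weights $\prod_{j\in I}(-r_j)\big/\prod_j(1-r_j)$, where $I$ is finite. If $s<0.32$, then $H-s>h_1$, so a negative atom in $(H-s,H]$ has $|I|\ge3$. These atoms have total mass at most $1.21\sum_{i\ge3}(\pi^2/54)^i/i!<0.0013$. This settles $s\ge0.002$.

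If $s<0.002$, choose $n\ge3$ with $h_{n+1}<s\le h_n$. Every contributing set $I$ contains $1,\dots,n$. The mass is therefore at most $1.443\cdot9^{-n}(n!)^{-2}<h_{n+1}/1.43$. ∎

## 5 Optimal controls with many switching points

Let $\alpha=\beta=1$ and let $y_d$ be given by (1.3). By Theorems 3.1 and 4.1, the optimal control has a finite number $k(T)$ of switching points for every $T<T^*$.

**Theorem 5.1.** *The number $k(T)$ is odd for all $T\in(0,T^*)$ and tends to infinity as $T\uparrow T^*$. Every positive odd integer is the value of $k$ on some interval of positive length.*

*Proof. Step 1. Parity.* The case $k=0$ violates (3.1), since then $q(0)=1-E(T)>0$.

Let $k\ge2$ be even. Then $v=2$ on some interval $(0,a)$ with $q(a)=0\ge q(0)$. Put $x_n=1-e^{-\lambda_na}$. By (3.8) and Chebyshev's sum inequality,

$$2\sum\omega_nx_n^2\le\int_0^aE=\sum\frac{\omega_nx_n}{\lambda_n}\le\min\Big\{a,\sum\omega_nx_n\Big\}. \tag{5.1}$$

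If $\lambda_2a\ge3$, then $x_n>0.95$ for $n\ge2$. As $\omega_1<0.73$,

$$\sum\omega_n(2x_n^2-x_n)\ge-\omega_1/8+0.85(1-\omega_1)>0.$$

If $\lambda_2a<3$, some $n\ge2$ has $\lambda_na\in[\frac12,3]$, because $\lambda_{n+1}\le6\lambda_n$ for $n\ge2$. For this $n$ we have $x_n^2\ge0.3\lambda_na$ and $\omega_n\ge1.7/\lambda_n$, so $2\omega_nx_n^2>a$. Both cases contradict (5.1).

*Step 2. Semicontinuity.* Let $T_i\to\bar T>0$ with $k(T_i)\le k$. A subsequence of the optimal controls converges to an optimal bang-bang control for $\bar T$ with at most $k$ switching points. Theorem 3.1 gives $\bar T<T^*$, and $k(\bar T)\le k$. In particular, $k(T)\to\infty$ as $T\uparrow T^*$.

*Step 3. Near any $\bar T<T^*$, we have $k(T)\in\{k(\bar T),k(\bar T)+2\}$.* By uniqueness and the bang-bang property, $v_T\to v_{\bar T}$ in $L^1$. Hence $q_T\to q_{\bar T}$ locally uniformly on $[0,\infty)$, and in $C^1$ away from $0$. The positive roots of $q_{\bar T}$ are simple, so they persist, and any additional switching points correspond to roots tending to $0$. If $q_{\bar T}(0)>0$, there are none.

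Otherwise $q_{\bar T}(0)=0$. By Step 1, $w=O(\sigma)$ near $0$. Lemma 3.3 therefore excludes a double root at $0$, so $q_{\bar T}'(0)>0$. Fix a small $\varepsilon>0$ and write

$$q_T=V+f,\qquad V(s)=\int_0^\varepsilon K(s+\sigma)v_T(\sigma)\,d\sigma.$$

For $T$ near $\bar T$, (3.8) gives $c\le f'\le1$ and $f''\ge-K$ on $(0,\varepsilon)$.

Suppose there are additional switching points. Let $(a_1,a_2)$ be the rightmost maximal interval in $(0,\varepsilon)$ on which $v_T=2$. Step 1 gives $a_1>0$, so this interval contains a critical point $s^*$ of $q_T$. There $c\le|V'(s^*)|\le1$. Since $s^*$ is small, the upper bound forces $a_2<2s^*$. For $s<s^*$ it follows that $V''(s)\ge c|V'(s)|/s^*\ge c/s^*$, and so

$$-q_T'(s)=\int_s^{s^*}q_T''\ge(s^*-s)\Big(\frac c{s^*}-\frac C{\sqrt{s^*}}\Big)>0 .$$

Thus $T-a_1$ and $T-a_2$ are the only additional switching points.

*Step 4. All odd values occur.* By Example 3.6 and Step 3, $k(T)=1$ near $1.58$. For odd $j$, Step 2 shows that $T_j=\max\{T:k(T)\le j\}$ exists and is less than $T^*$. By Steps 1 and 3, $k=j+2$ on an interval immediately to the right of $T_j$. ∎

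## 6 Appendix – Estimates for exponential sums

We prove Lemma 3.4. The Cauchy–Schwarz inequality gives $|Q(\lambda)|\le C(1+\lambda)^{5/4}\|Q\|_X$ for all $Q\in X$.

Let $R$ be the even tempered distribution in the variable $\xi$ with Fourier transform $\hat R(\mu)=Q(\mu^2)$. Put

$$[R]=\sup_\mu\,(1+|\mu|)^{-3}|\hat R(\mu)|\le C\|Q\|_X .$$

Fix an even $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. Write $R^\flat=\chi R$ and $R^\sharp=(1-\chi)R$. The constants below are independent of $Z$ and of $\delta$, for small $\delta$.

**Step 1. A Müntz-type estimate.** *For $Q\in\mathcal E$ and every Schwartz seminorm $|\cdot|_*$,*

$$|R^\sharp|_*\le C_*\,\delta\,[R]. \tag{6.1}$$

We use the entire function method of Müntz theory, cf. Luxemburg and Korevaar [4]. For $\xi\ne0$ we have $R(\xi)=f(\xi^2/4)$, where $f(y)=\sum_zc_ze^{-y/z}$ is a finite sum. With $\Psi(\zeta)=(1-e^{-\zeta})/\zeta$, define

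$$W(\zeta)=e^{-\varepsilon\zeta}\,\Psi(\varepsilon\zeta)^8\prod_z(1-z\zeta)\Psi(4z\zeta),$$

where the product runs over the same finite set. The roots of $W$ in $\operatorname{Re}\zeta>0$ are the simple roots $1/z$. Since $\sqrt{1+t^2}\,|\sin2t|\le2|t|$, we have $|W(it)|\le C(1+|t|)^{-8}$ for real $t$.

Let $\Gamma$ be the boundary of $\{|\arg\nu|<\pi/4,\ \operatorname{Re}\nu>1/(2\delta)\}$. On $\Gamma$,

$$|1-z\nu|\ge\max\{1-z|\nu|,\tfrac14\}\ge e^{-2z|\nu|}.$$

Also $|\Psi(\nu)|\ge e^{-C|\nu|}$ for $|\arg\nu|\le\pi/4$. Thus $|W(\nu)|\ge e^{-|\nu|/100}$ on $\Gamma$, for a fixed small $\varepsilon>0$ and all small $\delta$.

For $y\ge1/16$ and $l\ge0$, set

$$\Theta(\zeta)=\sum_z\frac{(-1/z)^le^{-y/z}\,W(\zeta)}{W'(1/z)(\zeta-1/z)}.$$

For imaginary $\zeta$, the residue theorem gives

$$\Theta(\zeta)=\frac{W(\zeta)}{2\pi i}\int_\Gamma\frac{(-\nu)^le^{-y\nu}}{W(\nu)(\zeta-\nu)}\,d\nu .$$

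Since $|\zeta-\nu|\ge1/(2\delta)$, it follows that $|\Theta(it)|\le C_l\,\delta e^{-y}(1+|t|)^{-8}$.

By the form of $W$, the function $\Theta$ is the Laplace transform of a distribution $\vartheta$ supported in $[\varepsilon,9\varepsilon+4\delta]$. Fourier inversion gives $\|\vartheta\|_{C^6}\le C_l\delta e^{-y}$. The values $\Theta(1/z)$ show that $f^{(l)}(y)=\int\vartheta f$. This integral is the pairing of $R$ with the $C^6$ function $\frac\xi2\vartheta(\xi^2/4)\mathbf 1_{\{\xi>0\}}$. Hence

$$|f^{(l)}(y)|\le C_l\,\delta\,e^{-y}[R]\qquad(y\ge1/16), \tag{6.2}$$

which proves (6.1). By continuity, (6.1) extends to the closure of $\mathcal E$ in $X$.

**Step 2. Proof of (a).** Every derivative of $\widehat{R^\flat}=\hat\chi*\hat R/(2\pi)$ is bounded by $C(1+|\mu|)^{5/2}\|Q\|_X$. By (6.1), so is every derivative of $\hat R$. Differentiation of $Q$ corresponds to the operation

$$\hat R\mapsto\frac{\hat R'(\mu)}{2\mu}=\frac12\int_0^1\hat R''(t\mu)\,dt.$$

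It preserves evenness and these bounds, which proves (a).

**Step 3. A sampling formula.** Put $\rho(\lambda)=\sqrt\lambda/(\pi(\lambda+\alpha^2))$. For real even $h_1,h_2\in C_c^\infty(-1,1)$,

$$\sum_n\kappa_n(\hat h_1\hat h_2)(\mu_n)=\int_0^\infty(\hat h_1\hat h_2)(\sqrt\lambda)\,\rho(\lambda)\,d\lambda. \tag{6.3}$$

Indeed, let $f_j$ solve the Volterra equation $f_j(\xi)+\alpha\int_\xi^1f_j=2h_j(\xi)$ on $(0,1)$. Then

$$\hat h_j(\mu)=\int_0^1f_j(\xi)\Big(\cos\mu\xi+\alpha\frac{\sin\mu\xi}\mu\Big)d\xi .$$

For $\mu=\mu_n$, the bracket equals $e_n(1-\xi)/e_n(1)$. So both sides of (6.3) equal $\int_0^1f_1f_2$, by Parseval's identity for the Robin Laplacian on the interval and on the half-line, respectively.

By mollification, $h_1$ may be an even distribution with compact support in $(-1,1)$. The same is true for $h_1=h_2$, if infinite values are allowed.

**Step 4. Uniqueness.** Let $Q$ lie in the closure of $\mathcal E$ and vanish at all $\lambda_n$. Then $\widehat{R^\flat}(\mu_n)=-\widehat{R^\sharp}(\mu_n)$. By (6.3) and (6.1),

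$$\int_{|\mu|>1}|\widehat{R^\flat}|^2d\mu\le C\delta^2[R]^2 .$$

In particular $R^\flat\in L^2$. Since $|\widehat{R^\flat}|^2\le2\|R^\flat\|_2^2$, the left side is at least $(2\pi-4)\|R^\flat\|_2^2$. It follows that $[R]\le C\delta[R]$. We now fix $\delta$ with $C\delta<1$ and obtain $Q=0$.

**Step 5. From the sum to an integral.** Let $Q_N$ be as in (b). By Step 4, $Q_N\rightharpoonup0$ in $X$. By (a), all derivatives of $Q_N$ tend to zero locally uniformly on $[0,\infty)$.

Let $\tilde R_N$ be the smooth function with Fourier transform $Q_N'''(\mu^2)$. It corresponds to the third antiderivative of $f_N$ that vanishes at infinity. By (6.2), $R_N^\sharp$ and $\tilde R_N^\sharp$ are bounded in the Schwartz space. They tend to zero as distributions, and therefore also in the Schwartz space. Consequently,

$$\sup_\mu\,(1+\mu^2)\Big|(Q_NQ_N''')(\mu^2)-\widehat{R_N^\flat}(\mu)\,\widehat{\tilde R_N^\flat}(\mu)\Big|\to0 .$$

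Now (6.3) and the hypothesis of (b) give $\int_0^\infty\rho\,Q_NQ_N'''\,d\lambda\to0$.

**Step 6. Conclusion of (b).** As $\lambda\to\infty$, we have $\pi\rho'\sim-\frac12\lambda^{-3/2}$ and $\pi\rho'''\sim-\frac{15}8\lambda^{-7/2}$. Fix $L\ge1$ such that, on $[L,\infty)$,

$$-\tfrac{3\pi}2\rho'\ge0.7\,\lambda^{-3/2},\qquad\tfrac\pi2|\rho'''|\le\lambda^{-7/2}.$$

Put $A_N=\int_L^\infty\lambda^{-3/2}(Q_N')^2$ and $B_N=\int_L^\infty\lambda^{-7/2}Q_N^2$. We integrate by parts. The terms at infinity vanish, because $Q_N$ is affine up to exponentially small terms. The terms at $L$ tend to zero. Thus

$$o(1)=-\pi\int_L^\infty\rho\,Q_NQ_N'''=-\frac{3\pi}2\int_L^\infty\rho'(Q_N')^2+\frac\pi2\int_L^\infty\rho'''Q_N^2+o(1)\ge0.7A_N-B_N+o(1).$$

Expanding $\int_L^\infty\lambda^{-3/2}\big(Q_N'-\frac5{4\lambda}Q_N\big)^2\ge0$ gives Hardy's inequality $B_N\le\frac{16}{25}A_N+o(1)$. Since $\frac{16}{25}<0.7$, both $A_N$ and $B_N$ tend to zero. Together with the convergence on $[0,L]$, this proves $\|Q_N\|_X\to0$. ∎
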